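# Key–Query Attention as a Nuclear-Norm SVM: The Critical Head Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention head computes its logits through a product $KQ^\top$ of two $d\times m$ matrices. Tarzanagh, Li, Thrampoulidis and Oymak showed that the regularization path of this model approaches a nuclear-norm SVM that separates tokens, and they asked whether training does the same. We study this question for almost every dataset of $n$ sequences with $T$ tokens each. **(1)** For every $m$, we classify the limits of training runs in which attention becomes one-hot. From almost every initialization, $(K,Q)/\sqrt{\log t}$ approaches a local minimizer of the factorized SVM whose selected tokens outscore their support tokens. Conversely, every such point attracts an open set. **(2)** The nuclear-norm SVM is the limit, for almost all datasets and initializations, if and only if

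$$m\ \ge\ m_\star:=\min\Big\{n,\ d,\ \Big\lfloor \tfrac12\big(\sqrt{8n(T-1)+9}-1\big)\Big\rfloor\Big\}.$$

Below $m_\star$, training can attain the optimal risk and still have a worse margin than a rank-one matrix. For well-conditioned tokens, the relative loss of margin is $O(T/m)$, independently of $n$. **(3)** With a linear head and $d\ge n(T-1)$, attention becomes one-hot from almost every initialization, for every $m$. In this regime the results need no assumption on the trajectory. They hold for gradient flow and for gradient descent with a small constant step.

## 1 Introduction

Transformers train the key and query matrices of a head separately, and the head dimension $m$ is usually far below the embedding dimension $d$. Tarzanagh et al. [TLTO23] proposed that such a head acts as a hard-margin SVM separating one token of each sequence from the others, and that the factorization makes this SVM minimize the nuclear norm of $W=KQ^\top$.

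They proved this for the regularization path, which consists of global minimizers. Their gradient descent theorems train $W$ directly, and they list the factorized dynamics as an open problem. The closest later result [SCWZ24] treats diagonal or data-aligned factors with $m\ge d$. It also assumes equal scores for all non-optimal tokens, a small initial loss, and the existence of a limit direction.

> **Q:** Where does gradient descent on $(K,Q)$ go from a random initialization? How large must the head be for the answer to be the nuclear-norm SVM?

We use the model of [TLTO23]. Given labels $Y_i\in\{\pm1\}$, sequences $X_i\in\mathbb R^{T\times d}$ with rows $x_{i\tau}$, and queries $z_i\in\mathbb R^d$, the risk is

$$L(K,Q)=\frac1n\sum_{i=1}^n\ell\big(Y_i\,h(X_i^\top s_i)\big),\qquad s_i=\operatorname{softmax}(X_iKQ^\top z_i).\tag{KQ-ERM}$$

The prediction head $h$ is fixed. Self-attention is the case $z_i=x_{i1}$.

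Three features put this problem outside the usual theory of margin maximization. A suppressed token can be better than the selected one, so the risk contains exponentials of both signs, which may cancel. The margin problem in $(K,Q)$ is nonconvex. Finally, the saddles that training must avoid lie at infinity.

Our contributions are the following.

- **Limits of key–query training (Sec. 3).** For every $m$ and every smooth head, we identify exactly which one-hot limits are reached with positive probability (Theorem 1). Directional convergence is proved rather than assumed.

- **The critical head dimension (Sec. 4).** The nuclear-norm description is correct for $m\ge m_\star$. For each $m<m_\star$, it fails on sets of datasets and initializations of positive measure (Theorem 2). The threshold is exact for all $n,T,d$. We also bound the margin lost below it (Theorem 3).

- **Global convergence (Sec. 5).** Over-parameterization forces one-hot attention from almost every initialization, with arbitrary token scores (Theorem 4). For nearly orthonormal tokens and $m\ge m_\star$, the limit is the globally optimal nuclear-norm SVM (Corollary 1).

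**Overview.** Section 2 fixes the setting, and Sections 3–5 state the results. Section 6 reviews earlier work, and Section 7 discusses limitations. The appendix contains the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_\star$ for the nuclear norm. We stack $K$ on $Q$ to form $\theta\in\mathbb R^{2d\times m}$, and set $W=KQ^\top$ and $\rho(\theta)=\frac12\|\theta\|^2$. The *orbit* $[\theta]$ consists of the products of $\theta$ with orthogonal $m\times m$ matrices. Both $W$ and $\rho$ are constant on it. Throughout, $T\ge2$ and $N=n(T-1)$.

"Almost every dataset" refers to Lebesgue measure on tokens and queries, with the labels fixed. All results hold for both cross-attention and self-attention.

**Assumption 1.** The functions $\ell$ and $h$ are $C^3$, $\ell'<0$, and $\nabla h\ne0$ almost everywhere.

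This is assumed throughout. For a linear head $h(x)=v^\top x$, the *score* of a token is $\gamma_{i\tau}=Y_iv^\top x_{i\tau}$, and $\mathrm{opt}_i$ is the token of highest score in sequence $i$.

**Training algorithms.** We study gradient flow and gradient descent (GD):

$$\dot\theta(t)=-\nabla L(\theta(t)),\qquad\qquad \theta(t+1)=\theta(t)-\eta\nabla L(\theta(t)).$$

A trajectory *saturates at* $\alpha\in[T]^n$ if $s_{i\alpha_i}(t)\to1$ for every $i$.

### 2.1 Token SVMs and stable points

Fix a selection $\alpha$. For each of the $N$ pairs $j=(i,\tau)$ with $\tau\ne\alpha_i$, put

$$a_j=x_{i\alpha_i}-x_{i\tau},\qquad z_j=z_i,\qquad u_j(\theta)=a_j^\top KQ^\top z_j .$$

We use two SVM problems from [TLTO23]:

$$\min_\theta\ \rho(\theta)\quad\text{subject to}\quad u_j(\theta)\ge1\ \text{ for all } j,\tag{KQ-SVM}$$

$$\min_W\ \|W\|_\star\quad\text{subject to}\quad a_j^\top Wz_j\ge1\ \text{ for all } j.\tag{Nuc-SVM}$$

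The second problem is convex. The first is equivalent to it under the extra constraint $\operatorname{rank}W\le m$.

Let $L_\alpha$ be the risk of exactly one-hot attention on $\alpha$. Moving attention from $\alpha_i$ to $\tau$ changes this risk at the rate

$$\beta_j=-\tfrac1n\,\ell'\big(Y_ih(x_{i\alpha_i})\big)\,Y_i\nabla h(x_{i\alpha_i})^\top a_j .$$

For almost every dataset, all $\beta_j$ are nonzero. For a linear head, $\beta_j$ has the sign of $\gamma_{i\alpha_i}-\gamma_{i\tau}$.

**Definition 1 (Stable point).** A point $\theta_*$ is *stable for $\alpha$* if it is a local minimizer of (KQ-SVM) and $\beta_j>0$ for every *support index*, meaning every $j$ with $u_j(\theta_*)=1$.

The sign condition is the local optimality of [TLZO23, TLTO23], applied to the factorized problem.

## 3 Understanding the Limits of Key–Query Training

We say that a trajectory *escapes along* $\theta_*=(K_*,Q_*)$ if

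$$\operatorname{dist}\big(\theta(t)/\sqrt{\log t},\,[\theta_*]\big)\to0 .$$

This implies $W(t)/\log t\to W_*:=K_*Q_*^\top$.

**Theorem 1.** *Fix any $n,T,d,m$. Almost every dataset has finitely many stable orbits and satisfies the following.*

*(a) For almost every initialization, if gradient flow saturates at $\alpha$, then it escapes along a point $\theta_*$ that is stable for $\alpha$. Moreover,*

$$L(\theta(t))-L_\alpha=(1+o(1))\,\frac{\|W_*\|_\star}{2t\log t}.$$

*(b) For every stable point $\theta_*$, there is a nonempty open set of initializations from which gradient flow, and GD with any $0<\eta\le1$, escape along $\theta_*$.*

*(c) If gradient flow escapes along a stable point, then GD from the same initialization escapes along the same point for all sufficiently small $\eta$.*

Under Gaussian initialization, the one-hot limits of positive probability are therefore exactly the stable points. The proof finds two sources of instability at other limits. A support token that beats the selected token repels trajectories on the time scale $\log t$. A saddle of the margin repels them on the slower scale $\log\log t$.

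## 4 The Critical Head Dimension

The definition of $m_\star$ is equivalent to

$$m<m_\star\iff m<\min(n,d)\ \text{ and }\ \tfrac12m(m+3)\le n(T-1).\tag{1}$$

**Theorem 2.** *Fix any $n,T,d$ and any labels.*

*(a) Let $m\ge m_\star$. For almost every dataset and every $\alpha$, each local minimizer of (KQ-SVM) has $KQ^\top=W^{\rm mm}_\alpha$, the unique solution of (Nuc-SVM). Hence, for almost every initialization, a flow that saturates at $\alpha$ satisfies*

$$K(t)Q(t)^\top/\log t\ \longrightarrow\ W^{\rm mm}_\alpha ,$$

*and so does GD from that initialization with a sufficiently small step.*

*(b) Let $m<m_\star$ and let $h$ be linear. There is a nonempty open set of datasets, almost all of which have the following property. From a nonempty open set of initializations, gradient flow and GD saturate at $\mathrm{opt}$, drive the risk to its infimum, and satisfy $W(t)/\log t\to W_*$. Yet some feasible matrix of rank one has smaller nuclear norm than $W_*$.*

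The rank bound and the experiments in [TLTO23] suggest taking $m\ge n$. Part (a) shows that this is sufficient, and that far less is needed when $n\gg T$. For example, $n=1000$, $T=8$ and large $d$ give $m_\star=117$.

Those experiments also suggest that GD finds global minimizers of (KQ-SVM). Part (b) shows that this is false in general at every smaller head dimension. The failure is one of optimization, since any head can represent the better rank-one matrix.

A small head can still be nearly optimal. Define the *margin* of a feasible $W$ to be $1/\|W\|_\star$.

**Theorem 3.** *Suppose that the Gram matrix of the $nT$ tokens and the Gram matrix of the $n$ queries are invertible, with condition numbers at most $\chi$. For almost every such dataset, every $m$ and every $\alpha$, each local minimizer of (KQ-SVM) satisfies*

$$\frac1{\|KQ^\top\|_\star}\ \ge\ \Big(1-\frac{3\chi T}{2m}\Big)\frac1{\|W^{\rm mm}_\alpha\|_\star}.$$

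For Gaussian data with $d\ge4nT$, the number $\chi$ is bounded by an absolute constant with high probability. A head of dimension $O(T/\epsilon)$ then learns a $1-\epsilon$ fraction of the best margin for its selected tokens, with no dependence on $n$.

## 5 Global Convergence from Random Initialization

We now remove the saturation hypothesis.

**Theorem 4.** *Let $h$ be linear, and suppose that one of the following holds.*

- **B.1** *$d\ge n(T-1)$, and $m\ge1$ is arbitrary.*
- **B.2** *$d\ge T-1$, $d^2\ge n(T-1)$ and $m\ge d+\min(n,d)$.*

*Then, for almost every dataset and almost every initialization, gradient flow saturates. It therefore escapes along a stable point, and so does GD with a sufficiently small step.*

The selected tokens need not be the optimal ones in general. For nearly orthonormal data they are.

**Corollary 1.** *Let $h$ be linear and $m\ge m_\star$. Suppose that the Gram matrices of the tokens and of the queries each differ from the identity by less than $1/(64n^2T)$ in every entry. For almost every such dataset and almost every initialization, gradient flow and GD with a sufficiently small step satisfy*

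$$K(t)Q(t)^\top/\log t\ \longrightarrow\ W^{\rm mm}_{\rm opt}.$$

This is the training counterpart of the regularization path result [TLTO23, Theorem 2]. For independent $\mathcal N(0,I/d)$ data, its hypothesis holds with probability at least $1-\delta$ once $d\ge Cn^4T^2\log(nT/\delta)$. We have not optimized this bound.

## 6 Related Work

### 6.1 Margin maximization and low-rank factorization

The max-margin bias of GD was established for linear models in [SHN+18]. For matrix factorization, [GLSS18] relates it to the nuclear norm, assuming that updates and gradients converge in direction. Convergence to KKT points is known for homogeneous networks [LL20, JT20] and for nearly homogeneous ones [CZW+25]. Neither class includes softmax attention. Our monotone margin adapts that of [LL20]. Its extension to exponentials of both signs rests on Lemma 1, an inequality in the spirit of the Sard theorem at infinity [KOS00].

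Problem (KQ-SVM) is a Burer–Monteiro factorization [BM03, BVB20]. The count $m(m+3)/2$ is due to Waldspurger and Waters [WW20], as is the idea of pairing a spurious point with a rank-one optimum. They study the landscape as the cost matrix varies freely. Here the cost is fixed, and the constraints are rank-one inequalities that share queries, so both directions of Theorem 2 need their own proofs. Theorem 3 follows the random-direction method of [MMMO17].

Avoidance of finite strict saddles is treated in [LSJR16]. At infinity we use the classical cone method of hyperbolic dynamics instead. The use of conserved imbalance under B.2 follows [MTVM21].

### 6.2 Training dynamics of attention

The token SVM was introduced in [TLZO23, TLTO23]. For a directly trained $W$, later work gives global rates under near-orthogonality and equal non-optimal scores [VDT24], a convex next-token analysis [LHI+24], and mirror descent analogues [JTA24]. More recent results include a conditional max-margin theorem for a copying task [GCB26] and the polarization of a softmax trained jointly with its values [VRF26]. For the token SVM with separate keys and queries, the closest work is [SCWZ24], described in Section 1.

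## 7 Discussion and Open Problems

For one-hot limits, the nuclear-norm description of key–query training holds exactly from the head dimension $m_\star$ onward. Below it, the local minimizers of (KQ-SVM) take its place. Several questions remain.

- **Multi-token limits.** Outside the regimes of Theorem 4, we describe only the runs that saturate. Limits that mix several tokens are not covered.
- **Typical data.** The threshold $m_\star$ is exact as a guarantee for almost all datasets. A smaller head may suffice with high probability under a particular distribution.
- **Large steps.** The admissible step in Theorem 1(c) depends on the initialization.
- **Larger models.** We treat one attention head, one query per sequence and a fixed prediction head.

## References

- [BM03] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
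- [BVB20] N. Boumal, V. Voroninski, A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 2020.
- [CZW+25] Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075.
- [GCB26] A. Gonon, A. Cordonnier, N. Boumal. Gaussian match-and-copy: a minimalist benchmark for studying transformer induction. arXiv:2602.07562.
- [GLSS18] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- [JT20] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- [JTA24] A. Julistiono, D. A. Tarzanagh, N. Azizan. Optimizing attention with mirror descent: generalized max-margin token selection. arXiv:2410.14581.
- [KOS00] K. Kurdyka, P. Orro, S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.*, 2000.
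- [LHI+24] Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak. Mechanics of next token prediction with self-attention. arXiv:2403.08081.
- [LL20] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- [LSJR16] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- [MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729.
- [MTVM21] H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.
- [Paw84] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 1984.
- [Per69] H. Perfect. A generalization of Rado's theorem on independent transversals. *Proc. Cambridge Philos. Soc.*, 1969.
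- [Rad42] R. Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.
- [SCWZ24] H. Sheen, S. Chen, T. Wang, H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699.
- [SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- [TLTO23] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.
- [TLZO23] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596.
- [VDT24] B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.
- [VRF26] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- [WW20] I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 2020. arXiv:1812.03046.

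---

**Roadmap.** Appendix A collects the properties of generic data and two general tools. Appendix B proves Theorem 1. Appendix C proves Theorems 2 and 3. Appendix D proves Theorem 4 and Corollary 1. Positive constants $c,C$ may change from line to line.

## A Auxiliary Lemmas

There are finitely many selections, so we fix one, $\alpha$. In both attention models, the vectors $a_j$ and $z_i$ are part of a linear coordinate system on the space of datasets.

Call a feasible point $\theta$ of (KQ-SVM) *critical* if $\theta=\sum_j\lambda_j\nabla u_j(\theta)$, for multipliers of arbitrary sign that vanish outside $J=\{j:u_j(\theta)=1\}$. Put

$$G=\sum_j\lambda_ja_jz_j^\top,\qquad \Lambda=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$

The operator $\sum_j\lambda_j\nabla^2u_j$ is left multiplication by $\Lambda$, and the eigenvalues of $\Lambda$ are plus and minus the singular values of $G$.

Criticality says that $\Lambda\theta=\theta$, that is, $K=GQ$ and $Q=G^\top K$. It follows that $K^\top K=Q^\top Q$ and

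$$\rho(\theta)=\|W\|_\star=\textstyle\sum_j\lambda_j.\tag{2}$$

If $\lambda\ge0$, then every $W'$ that is feasible for (Nuc-SVM) satisfies

$$\|W\|_\star\le\langle G,W'\rangle\le\|G\|_{\rm op}\|W'\|_\star.\tag{3}$$

Let $B(\theta)$ be the linear map $\delta\mapsto(\langle\nabla u_j(\theta),\delta\rangle)_{j\in J}$, and let $\mathcal Q(\delta)=\langle\delta,(I-\Lambda)\delta\rangle$. A critical point is *second-order* if $\lambda\ge0$ and $\mathcal Q\ge0$ on $\ker B(\theta)$.

### A.1 Generic data

We use the following consequence of Fubini's theorem. Let $\mathcal Z$ be a semialgebraic set of datasets, and let $(\mathcal T_b)$ be a smooth family of invertible linear maps on datasets. If, for every dataset $\mathcal D$, we have $\mathcal T_b\mathcal D\notin\mathcal Z$ for almost every $b$, then $\mathcal Z$ is null.

**Lemma 1.** *For almost every dataset there is $\kappa>0$ such that, for all $\theta$, all $g\in\mathbb R^N$ and all $r>0$,*

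$$\|\theta\|\,\Big\|\sum_jg_j\nabla u_j(\theta)\Big\|+\sum_j|g_j|\,|u_j(\theta)-r|\ \ge\ \kappa r\|g\|.$$

**Proof.** We use Puiseux's theorem with parameters [Paw84]. Let $f$ be semialgebraic on $U\times(0,1)$, where $U\subset\mathbb R^N$ is open and nonempty. The theorem gives a nonempty open $U'\subset U$ such that, for $b\in U'$ and small $\epsilon$, either $f\equiv0$ or $f(b,\epsilon)=\epsilon^{k/p}\hat f(b,\epsilon^{1/p})$. Here $k,p$ are integers, and $\hat f$ is analytic and nonzero near $U'\times\{0\}$. So for any finite list of such functions, there is a point $b$ at which all of them satisfy $\|\nabla_bf\|\le C|f|$ as $\epsilon\to0$.

By homogeneity we may take $r=1$. Fix any dataset. Call $b\in(0,\infty)^N$ bad if

$$\|\theta\|\,\Big\|\sum_jg_j\nabla u_j(\theta)\Big\|+\sum_j|g_j|\,|u_j(\theta)-b_j|$$

has infimum zero over all $\theta$ and all unit vectors $g$. The bad set is semialgebraic.

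Suppose that it contains an open set. Then there are semialgebraic choices $\theta(b,\epsilon)$ and $g(b,\epsilon)$ that make the expression at most $\epsilon$. Apply the derivative bound to their coordinates and to $f=\sum_jg_j(u_j(\theta)-b_j)$. Differentiating $f$ gives

$$g_k=\sum_j(\partial_{b_k}g_j)(u_j-b_j)+\Big\langle\sum_jg_j\nabla u_j,\ \partial_{b_k}\theta\Big\rangle-\partial_{b_k}f .$$

All three terms are $O(\epsilon)$, which contradicts $\|g\|=1$. Hence the bad set is null.

Finally, $b$ is bad exactly when the lemma fails for the rescaled vectors $a_j/b_j$. The Fubini argument completes the proof. ∎

**Lemma 2.** *For almost every dataset and every $m$, the following hold.*

1. *There are finitely many critical orbits.*
2. *At each critical point, $B(\theta)$ is surjective and $\lambda_j\ne0$ for all $j\in J$.*
3. *If a critical point has rank $m$, then the null space of $\mathcal Q$ restricted to $\ker B(\theta)$ is the tangent space $\{\theta\Omega:\Omega^\top=-\Omega\}$ of its orbit.*

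**Proof.** Surjectivity follows from Lemma 1 with $r=1$ and $g$ supported on $J$.

Fix an index set $J$ and a width $r\le m$. Let $\mathcal M$ be the manifold of orbits of pairs $K,Q\in\mathbb R^{d\times r}$ with $\operatorname{rank}K=r$. For parameters $b>0$ and $\Sigma\succ0$, define on $\mathcal M\times\mathbb R^J$ the function

$$\Phi=\tfrac12\operatorname{tr}(K^\top\Sigma K)+\tfrac12\|Q\|^2-\sum_{j\in J}\lambda_j(u_j-b_j).$$

We claim that $d_{(\theta,\lambda)}\Phi$, as a function of all variables and parameters, is transverse to zero. Suppose that $(\delta_K,\delta_Q,\delta_\lambda)$ annihilates the range of its derivative at a zero.

- Varying $b$ gives $\delta_\lambda=0$.
- Varying $\Sigma$ gives $\delta_KK^\top+K\delta_K^\top=0$. Since $K$ has full column rank, $\delta_K=K\Omega$ with $\Omega$ skew.
- Varying $Q$ gives $\delta_Q=G^\top\delta_K=Q\Omega$.

So the vector is zero in the quotient, which proves the claim. By parametric transversality, $\Phi$ is a Morse function for almost every $(b,\Sigma)$.

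A linear change of variables turns $\Phi$ into the function with $b=\mathbf 1$ and $\Sigma=I$ for the vectors $\Sigma^{-1/2}a_j/b_j$. By Fubini, the function with $b=\mathbf 1$ and $\Sigma=I$ is Morse for almost every dataset and all $J,r$. Its stationary orbits are isolated and form a semialgebraic set, so they are finite in number.

A critical point has $\ker K=\ker Q$, so it can be rotated into one of these stationary points, padded with zero columns. This proves item 1. Nondegeneracy of the Hessian of $\Phi$ for $r=m$ gives item 3.

For $k\notin J$, the finitely many stationary orbits associated with $J$ do not depend on $a_k$. For almost every $a_k$, none of them has $u_k=1$. This excludes a zero multiplier at a support index. ∎

From now on, the dataset satisfies Lemmas 1 and 2, and all $\beta_j$ are nonzero.

**Lemma 3.** *The local minimizers of (KQ-SVM) are exactly its second-order points, and they are strict up to rotation. A second-order point of rank less than $m$ has $\|G\|_{\rm op}\le1$.*

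**Proof.** Local minimizers are second-order because the active gradients are independent, by Lemma 1.

Conversely, let $\theta$ be second-order. If it has rank $m$, then Lemma 2 gives the second-order sufficient conditions on $\mathcal M$. Otherwise, choose a unit vector $w$ with $\theta w=0$ and a top unit eigenvector $e$ of $\Lambda$. Then $ew^\top\in\ker B(\theta)$, so $0\le\mathcal Q(ew^\top)=1-\|G\|_{\rm op}$. By (2), (3) and the inequality $\rho\ge\|KQ^\top\|_\star$, the point $\theta$ is a global minimizer.

Finally, a feasible point that is close to a local minimizer and has the same objective is itself a local minimizer. By Lemma 2, it lies in the same orbit. ∎

### A.2 Comparing two trajectories

Write $L=L_\alpha+F(u(\theta))$ and $g=-\nabla F$, so that $-\nabla L=\sum_jg_j\nabla u_j$. Since $\|\nabla L\|\le C\|\theta\|$, the flow maps are diffeomorphisms and preserve null sets.

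Let $\theta,\tilde\theta$ be two flow trajectories, with difference $\delta$ and midpoint $\bar\theta$. Because $u$ is quadratic, $u(\theta)-u(\tilde\theta)=Du(\bar\theta)\delta$. This gives the exact equation

$$\dot\delta=M\delta,\qquad M=\sum_j\bar g_j\nabla^2u_j-Du(\bar\theta)^\top\bar H\,Du(\bar\theta).\tag{4}$$

Here $\bar g$ is the mean of the two values of $g$, and $\bar H$ is the average of $\nabla^2F$ over the segment from $u(\tilde\theta)$ to $u(\theta)$.

For a $C^1$ family of orthogonal projectors $\Pi$, put $V=\|\Pi\delta\|^2-\|\Pi^\perp\delta\|^2$. Since $M$ is symmetric, the cross terms in $\dot V$ cancel, and

$$\dot V\ge2\langle\Pi\delta,M\Pi\delta\rangle-2\langle\Pi^\perp\delta,M\Pi^\perp\delta\rangle-2\|\dot\Pi\|_{\rm op}\|\delta\|^2.\tag{5}$$

**Lemma 4.** *Let $\mathcal B$ be a closed set, and let $\Pi$ be a continuous field of nonzero orthogonal projectors near $\mathcal B$. Suppose that $V\le0$ for every sufficiently close pair in $\mathcal B$, with $\Pi$ evaluated at the midpoint. Then $\mathcal B$ is null.*

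**Proof.** Fix a point of $\mathcal B$ and a unit vector $e$ in the range of $\Pi$ there. In a small ball around the point, distinct points that differ by a multiple of $e$ have $V>0$. So each line parallel to $e$ meets $\mathcal B$ at most once in the ball. Now apply Fubini's theorem. ∎

### A.3 Rado's theorem

Let $\mathcal F_1,\dots,\mathcal F_D$ be subspaces of a finite-dimensional space, and let $k_p\ge0$ be integers. By [Rad42, Per69], the largest dimension that can be spanned by choosing $k_p$ vectors from each $\mathcal F_p$ is

$$\min_{P\subseteq[D]}\Big\{\dim\sum_{p\notin P}\mathcal F_p+\sum_{p\in P}k_p\Big\}.\tag{6}$$

## B Limits of Training: Proof of Theorem 1

Put $E=L-L_\alpha$, $u_{\min}=\min_ju_j$ and $\omega=e^{-u_{\min}}$. The function $F$ is a $C^3$ function of the variables $e^{-u_j}$. At their origin it vanishes and has gradient $\beta$. So for large $u_{\min}$,

$$g_j=\beta_je^{-u_j}(1+O(\omega)),\qquad E=\sum_jg_j+O(\omega^2),\qquad\nabla^2F=\operatorname{diag}(g)+O(\omega^2).\tag{7}$$

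In particular, $\|g\|\asymp\omega$ and $\sum_j|g_j|(u_j-u_{\min})=O(\omega)$. Euler's identity and Lemma 1 with $r=u_{\min}$ now give

$$\langle\theta,-\nabla L\rangle=2u_{\min}E+O(\omega),\qquad c\,u_{\min}\,\omega\le\|\theta\|\,\|\nabla L\|\le C\rho\,\omega.\tag{8}$$

We write $\vartheta$ for the angle between $\theta$ and $-\nabla L$, and $\phi=-\log E$ when $E>0$.

### B.1 Every saturating trajectory converges

Set $\xi=\theta/\sqrt{\log t}$ and $\lambda(t)=2t(\log t)\,g$. A prime denotes the derivative in $\sigma=\frac12\log\log t$. The flow becomes

$$\xi'=\sum_j\lambda_j(t)\nabla u_j(\xi)-\xi.\tag{9}$$

**Lemma 5.** *If the flow saturates at $\alpha$, then it escapes along a critical point $\theta_*$, and $\lambda(t)$ converges to the multiplier vector $\lambda^*$ of $\theta_*$.*

**Proof.** **Step 1: A monotone margin.** At late times, $E$ decreases to zero and $\nabla L\ne0$ by (8). Hence $E>0$. Let $w=\omega/E$, so that $w\ge c$ and $\phi=u_{\min}+\log w$. By (8),

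$$\|\theta\|\|\dot\theta\|/E\ \ge\ \max\{2u_{\min}-Cw,\ c\,w\,u_{\min}\}\ \ge\ 2(\phi-C_0)$$

for some constant $C_0$. For the last inequality, use the second term when $w\ge1$ is so large that $cw\ge2+2\log w$, and use the first term otherwise.

Put $\psi=\phi-C_0$. Since $\dot\psi=\|\dot\theta\|^2/E$, we obtain

$$\frac d{dt}\log\frac\psi\rho\ \ge\ 2(1-\cos\vartheta)\frac{\|\dot\theta\|}{\|\theta\|}\ \ge\ 0.\tag{10}$$

In particular, $\rho\le C\phi$.

**Step 2: The exponentials do not cancel.** From a late time $t$, follow the trajectory for an arc length of $1/\|\theta(t)\|$. Each $u_j$ changes by $O(1)$ along this arc. By (8), the risk drops by at least $c\,u_{\min}\omega/\rho$. Since $E$ remains positive,

$$w\le C\rho/u_{\min}\le C\phi/u_{\min}\le C(1+|\log w|).$$

So $w$ is bounded. As $u_{\min}\le C\rho$, it follows that

$$E\asymp\omega,\qquad \rho\asymp\phi,\qquad \|\dot\theta\|\asymp E\sqrt\phi .$$

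Thus $\dot\phi\asymp\phi e^{-\phi}$, which integrates to $e^\phi/\phi\asymp t$. We conclude that $\omega\asymp1/(t\log t)$. Hence $\xi$ and $\lambda(t)$ are bounded, $\min_ju_j(\xi)\to1$, and $\|\theta'\|\asymp\|\theta\|$.

**Step 3: Convergence to one orbit.** The ratio $\psi/\rho$ is monotone and bounded. So $\|\xi\|$ converges, and (10) gives $\int(1-\cos\vartheta)\,d\sigma<\infty$. The unit vector $\theta/\|\theta\|$ moves at speed $O(\sin\vartheta)$ in $\sigma$. Therefore the oscillation of $\xi$ on $[\sigma,\sigma+1]$ tends to zero.

Suppose that $\xi(\sigma_k)\to\theta_*$. Then $\theta_*$ is feasible. If $u_j(\theta_*)>1$, then $\lambda_j\to0$ uniformly on $[\sigma_k,\sigma_k+1]$. Integrating (9) over these intervals and passing to a subsequence shows that $\theta_*$ is critical.

The limit set of $\xi$ is connected, so by Lemma 2 it lies in a single orbit $[\theta_*]$. Let $J$ be its support set. Then $\lambda_j(t)\to0$ for $j\notin J$.

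**Step 4: Convergence of the multipliers.** The matrix $\Gamma=\frac12BB^\top$ is constant and positive definite on $[\theta_*]$, and it satisfies $\Gamma\lambda^*_J=\mathbf 1$. For $j\in J$, put $y_j=u_j(\theta)-\log(2t\log t)$. Then $\lambda_j(t)=\beta_je^{-y_j}+o(1)$, and

$$\frac{dy}{d\log t}=-\Gamma\,\nabla P(y)+o(1),\qquad P(y)=\sum_{j\in J}\big(\beta_je^{-y_j}+\lambda_j^*y_j\big).$$

For each $\epsilon>0$, at all late times with $\|\nabla P\|\ge\epsilon$, this gives

$$\frac{dP}{d\log t}\le-c\|\nabla P\|^2,\qquad\Big\|\frac{dy}{d\log t}\Big\|\le C\|\nabla P\|,\tag{11}$$

with $c,C$ independent of $\epsilon$.

Step 3 gives $P(y)=o(\log t)$, so $\liminf\|\nabla P\|=0$. Since every $\lambda_j^*$ with $j\in J$ is nonzero, $\nabla P$ therefore has a unique zero $y^*$ and is bounded away from zero outside each neighborhood of $y^*$. Moreover, $y^*$ is a limit point of $y(t)$.

Suppose that $\|y-y^*\|\ge r>0$ at arbitrarily late times. Then for every small $\epsilon$ there are arbitrarily late excursions that start and end at distance $\epsilon$ from $y^*$, stay at distance at least $\epsilon$, and reach distance $r$. By (11), $P$ decreases throughout such an excursion. While crossing from distance $r/2$ to $r$, it loses a positive amount that does not depend on $\epsilon$. For small $\epsilon$, this contradicts the continuity of $P$ at $y^*$. Hence $y\to y^*$ and $\lambda(t)\to\lambda^*$. ∎

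### B.2 Unstable limits have measure zero

Let $\theta_*$ be a critical point that is not second-order. In this subsection, $J$ and $\Lambda$ refer to $\theta_*$.

**Step 1: Separating the unstable directions.** We construct constants $\nu>1$ and $\epsilon>0$, and a smooth field of nonzero orthogonal projectors $\Pi(\xi)$ near $[\theta_*]$, with two properties.

- On the orbit, $\Pi$ annihilates the tangent space of the orbit.
- For all large $A$ and all $\hat\lambda$ near $\lambda_J^*$, the quadratic form of $\Lambda-A\,B(\xi)^\top\operatorname{diag}(\hat\lambda)B(\xi)$ is at least $\nu+\epsilon$ on unit vectors in $\operatorname{ran}\Pi(\xi)$, and at most $\nu-\epsilon$ on unit vectors in $\ker\Pi(\xi)$.

*Case 1: some $\lambda_j^*<0$.* Let $\Pi$ be the negative spectral projector of $B^\top\operatorname{diag}(\lambda_J^*)B$. It is smooth and nonzero because $B$ is surjective. The form of this operator is at most $-c\|\delta\|^2$ on $\operatorname{ran}\Pi$ and at least $c\|B\delta\|^2$ on $\ker\Pi$. Both bounds persist for $\hat\lambda$ near $\lambda_J^*$. Take $\nu=\|\Lambda\|_{\rm op}+1$ and $\epsilon=1$. Tangent vectors of the orbit lie in $\ker B\subseteq\ker\Pi$.

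*Case 2: $\lambda_J^*>0$, and $\mathcal Q$ has a negative direction in $\ker B$.* Let $\Pi_0(\xi)$ project onto $\ker B(\xi)$. On the orbit, $\Pi_0\Lambda\Pi_0$ has a constant spectrum containing an eigenvalue above $1$. Write the smallest such eigenvalue as $1+4\epsilon$, and put $\nu=1+2\epsilon$. Let $\Pi$ be the spectral projector of $\Pi_0\Lambda\Pi_0$ for the eigenvalues above $\nu$.

The range of $\Pi$ lies in $\ker B$, which gives the lower bound near the orbit. For a unit vector $\delta\in\ker\Pi$, the form is at most

$$1+\tfrac\epsilon2+C\|\Pi_0^\perp\delta\|-cA\|\Pi_0^\perp\delta\|^2\ \le\ \nu-\epsilon$$

when $A$ is large. Tangent vectors of the orbit are eigenvectors with eigenvalue $1$, so $\Pi$ annihilates them.

**Step 2: The cone argument.** Choose a small $r>0$, then a much smaller $\epsilon_1>0$, and then any large integer $t_0$. Let $\mathcal B$ be the closed set of states at time $t_0$ whose trajectories satisfy

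$$\operatorname{dist}(\xi,[\theta_*])\le\epsilon_1\quad\text{and}\quad\|\lambda(t)-\lambda^*\|\le\epsilon_1\qquad\text{for all } t\ge t_0 .$$

Take two such trajectories. On the segment that defines $\bar H$ in (4), each $e^{-u_j}$ lies between its values at the endpoints. These values are $O(t^{-1-c})$ for $j\notin J$. So (4) and (7) give

$$\delta'=\big[\Lambda-(\log t)\,B(\bar\xi)^\top\operatorname{diag}(\hat\lambda)B(\bar\xi)+O(\epsilon_1)\big]\delta,\qquad\hat\lambda=\lambda_J^*+O(\epsilon_1),$$

where $\bar\xi=(\xi+\tilde\xi)/2$. Also $\|\bar\xi'\|=O(\epsilon_1)$ by (9). Apply (5) in the time $\sigma$, with the projector $\Pi(\bar\xi)$. As long as $\|\xi-\tilde\xi\|\le r$, we get

$$V'\ge2\nu V+(2\epsilon-C\epsilon_1)\|\delta\|^2\ge2\nu V .$$

Suppose that $V>0$ and $\|\xi-\tilde\xi\|<r$ at time $t_0$. We have $\|\xi-\tilde\xi\|^2\ge e^{-2\sigma}V$ and $\nu>1$. So the distance reaches $r$ at some first time, and $V>0$ at that time.

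However, $\xi$ and $\tilde\xi$ are then within $\epsilon_1$ of the compact manifold $[\theta_*]$. A chord of this manifold of length $O(r)$ has normal component $O(r^2)$. Hence

$$\|\Pi(\bar\xi)(\xi-\tilde\xi)\|=O(r^2+\epsilon_1)<r/2,$$

which forces $V<0$, a contradiction.

By Lemma 4, $\mathcal B$ is null. By Lemma 5, every trajectory that escapes along $\theta_*$ belongs to such a set for some $t_0$. So these trajectories start in a null set.

**Proof of Theorem 1(a).** There are finitely many critical orbits. Thus almost every saturating trajectory escapes along a second-order point, which is a local minimizer by Lemma 3. Since $\lambda_j(t)\to\lambda_j^*>0$ for $j\in J$, (7) gives $\beta_j>0$ on $J$. So the point is stable. The formula for the risk follows from (7) and (2). ∎

### B.3 Stable points attract the flow and GD

Let $\theta_*$ be stable. Put $\mu=u_{\min}/\rho$ and $\mu_*=\mu(\theta_*)$. Let $\mathcal C_r$ be the cone of points whose direction is within $r$ of the normalized orbit. For small $r$, Lemmas 2 and 3 give the following on $\mathcal C_r$.

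- We have $\mu_*/2\le\mu\le\mu_*$, with $\mu=\mu_*$ only on the rays through $[\theta_*]$.
- There is no other critical orbit.
- We have $u_j\ge(1+c)u_{\min}$ for $j\notin J$.

Since $\beta_j>0$ on $J$, (7) and (8) show that for large $\rho$ in this cone,

$$E\asymp\omega,\qquad\phi=u_{\min}+O(1),\qquad\langle\theta,-\nabla L\rangle=E\,(2\phi+O(1)),\qquad\|\nabla L\|\asymp E\|\theta\|.$$

Consider one GD step $\theta\mapsto\theta^+$ with $\eta\le1$. Its relative length is $\iota=\eta\|\nabla L\|/\|\theta\|\asymp\eta E$, which is exponentially small in $\rho$. Along the step, $u$ changes by $o(1)$ and $\|\nabla^2\phi\|_{\rm op}=O(\rho)$. Therefore

$$\phi^+-\phi=\iota\,\|\theta\|\|\nabla L\|/E+O(\iota^2\rho^2)\ \ge\ 2\iota(\phi-C_1).$$

With $\psi=\phi-C_1-1$, this gives $\psi^+\ge(1+\iota)^2\psi$. Also $\rho^+=\rho\,(1+2\iota\cos\vartheta+\iota^2)$, where $\cos\vartheta\ge c$. So $\rho$ increases, and

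$$\frac{\psi^+}{\rho^+}\ \ge\ \frac\psi\rho\,\big(1+\iota(1-\cos\vartheta)\big).\tag{12}$$

Let $\mu_1<\mu_*$ be the supremum of $\mu$ on $\mathcal C_r\setminus\mathcal C_{r/2}$. Let $\mathcal U$ be the set of interior points of $\mathcal C_{r/2}$ with $\mu>(\mu_1+\mu_*)/2$ and $\rho>\rho_0$, where $\rho_0$ is large.

A single step turns the direction by less than $r/2$, and $\psi/\rho=\mu+O(1/\rho)$. By (12) and induction, iterates started in $\mathcal U$ keep $\mu>\mu_1$ and remain in $\mathcal C_{r/2}$.

The increments of $\rho$ are bounded below while $\rho$ is bounded. Hence $\rho\to\infty$ and $\sum\iota=\infty$. Since $\psi/\rho$ is bounded, (12) forces $\vartheta\to0$ along a subsequence.

Pass to a further subsequence on which $\theta/\sqrt{u_{\min}}\to\theta_\infty$ and $g/E\to\hat g$. Then $\hat g$ is supported on the support indices of $\theta_\infty$, and $\sum_j\hat g_j\nabla u_j(\theta_\infty)$ is a nonzero multiple of $\theta_\infty$. So $\theta_\infty$ is critical and lies in $[\theta_*]$.

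The monotone quantity $\psi/\rho$ therefore tends to $\mu_*$. It follows that $\theta/\sqrt{u_{\min}}$ approaches $[\theta_*]$ along the whole sequence. Finally, $\phi^+-\phi\asymp\eta\phi e^{-\phi}$ gives $u_{\min}/\log t\to1$.

For the flow, the same argument applies with (10) in place of (12). This proves part (b).

For part (c), a flow that escapes along $\theta_*$ enters the open set $\mathcal U$ in finite time. GD approximates the flow on bounded time intervals, so it also enters $\mathcal U$ when $\eta$ is small. ∎

## C Head Dimension: Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2(a)

The balanced factorization of any solution of (Nuc-SVM) minimizes (KQ-SVM) with width $d$. By Lemma 2 there are finitely many solutions, so by convexity there is at most one.

Let $\theta$ be a local minimizer with $m\ge m_\star$. By (3), it suffices to show that $\|G\|_{\rm op}\le1$. Suppose not. Then $\theta$ has rank $m$ by Lemma 3.

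Since $\Lambda\theta=\theta$, the matrix $G$ has $m$ singular values equal to $1$ and a further one above $1$. As $\operatorname{rank}G\le\min(n,d)$, we get $m<\min(n,d)$. By (1), $m(m+3)/2>N$.

Let $e$ be a top unit eigenvector of $\Lambda$. The pairs $(S,w)$, with $S$ a symmetric $m\times m$ matrix and $w\in\mathbb R^m$, form a space of dimension $m(m+3)/2$. So some nonzero pair has $\delta=\theta S+ew^\top\in\ker B(\theta)$. Since

$$0\le\mathcal Q(\delta)=(1-\|G\|_{\rm op})\|w\|^2,$$

we have $w=0$ and $S\ne0$.

Now put $\theta_\epsilon=\theta(I+\epsilon S)^{1/2}$. It satisfies $\Lambda\theta_\epsilon=\theta_\epsilon$, and for $j\in J$,

$$u_j(\theta_\epsilon)=1+\tfrac\epsilon2\langle\nabla u_j(\theta),\theta S\rangle=1 .$$

For small $\epsilon$ these are critical points in distinct orbits, which contradicts Lemma 2. The statements about training follow from Theorem 1. ∎

### C.2 Proof of Theorem 2(b)

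Put $D=m+1$. By (1), $D\le\min(n,d)$ and $\binom{D+1}2-1\le N$. We work in a $D$-dimensional subspace with an orthonormal basis $e_1,\dots,e_D$, chosen so that $\mathbf 1=\sum_pe_p$ is a positive multiple of $v$. We may assume that all labels are $+1$, because negating $a_j$ and $z_i$ throughout a sequence leaves each $u_j$ unchanged.

**Step 1: The data.** Split the sequences into $D$ nonempty groups whose sizes differ by at most one. Let $N_p$ be the number of constraints in group $p$. For the indices $j$ of that group, set

$$z_j=e_p,\qquad a_j=e_p+b_j+\epsilon\mathbf 1,\qquad b_j\perp e_p,\mathbf 1,\qquad\sum_{j\text{ in group }p}b_j=0 .$$

We claim that the $b_j$ can be chosen so that every symmetric $D\times D$ matrix $S$ satisfies

$$(e_p+b_j)^\top Se_p=0\ \text{ for all } j\quad\Longrightarrow\quad S\in\mathbb R\,(I-\mathbf 1\mathbf 1^\top).\tag{13}$$

Summing these equations over each group shows that $S$ has zero diagonal. Let $\mathcal V$ be the space of symmetric matrices with zero diagonal, modulo $I-\mathbf 1\mathbf 1^\top$. Let $\mathcal F_p\subseteq\mathcal V^*$ consist of the functionals $S\mapsto b^\top Se_p$ with $b\perp e_p,\mathbf 1$. We can freely choose $N_p-1$ elements of each $\mathcal F_p$, and we need the chosen elements to span $\mathcal V^*$.

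We check (6) for a set $P$ of size $l$. For $l=D$, the requirement is $\binom D2-1\le N-D$, which holds.

Now let $l<D$, and suppose that $S$ is annihilated by all $\mathcal F_p$ with $p\notin P$. Each column $p\notin P$ is then constant off the diagonal, and by symmetry these constants agree. So $S$ is equivalent to a matrix supported on $P\times P$, and $\sum_{p\notin P}\mathcal F_p$ has codimension $\binom l2$. The requirement becomes $\sum_{p\in P}N_p\ge\binom{l+1}2$.

No $N_p$ is more than twice another, and $(l+1)(2D-l)\le D(D+1)$. Hence

$$\sum_{p\in P}N_p\ \ge\ \frac l{2D-l}\Big(\binom{D+1}2-1\Big)\ >\ \binom{l+1}2-1 .$$

Since both ends are integers, the requirement holds. This proves (13).

**Step 2: A spurious local minimizer.** Choose $U\in\mathbb R^{D\times m}$ with

$$UU^\top=\tfrac D{D-1}\big(I-\tfrac1D\mathbf 1\mathbf 1^\top\big),$$

and let $\theta_0=(U,U)$. Then $U^\top\mathbf 1=0$, and $u_j(\theta_0)=1$ for all $j$. The positive multipliers $\lambda_j=1/N_p$ give $G=I_D+\epsilon\mathbf 1\mathbf 1^\top$. So $\theta_0$ is critical, with objective $D$.

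For $\epsilon=0$ we have $\mathcal Q\ge0$, with equality only at $\delta=(Z,Z)$ for $Z\in\mathbb R^{D\times m}$. If such a $\delta$ lies in $\ker B(\theta_0)$, then (13) applies to $S=ZU^\top+UZ^\top$. Since $\mathbf 1^\top S\mathbf 1=0$, we get $S=0$. So $Z=U\Omega$ with $\Omega$ skew.

It follows that $\mathcal Q(\delta)+\|B(\theta_0)\delta\|^2$ is positive definite on the normal space of the orbit. This remains true for a small $\epsilon>0$, which we now fix. Thus $\theta_0$ is a local minimizer, strict up to rotation.

On the other hand, the rank-one matrix $\mathbf 1\mathbf 1^\top/(1+\epsilon D)$ is feasible, and its nuclear norm is $D/(1+\epsilon D)<D$.

**Step 3: Perturbing the data.** Take a small compact neighborhood of the normalized orbit in the unit sphere. On it, $\mu=u_{\min}/\rho$ has maximum $1/D$ and is strictly smaller on the boundary. For all nearby datasets, the maximum is still attained in the interior. This gives a local minimizer of (KQ-SVM) with objective close to $D$.

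A slight rescaling of the rank-one matrix remains feasible and strictly better. The inequalities $v^\top a_j>0$ also persist. So $\alpha=\mathrm{opt}$, all $\beta_j$ are positive, and the local minimizer is stable. Theorem 1(b) completes the proof. ∎

### C.3 Proof of Theorem 3

Let $\theta$ be a local minimizer, and put $\varsigma=\|G\|_{\rm op}\ge1$. Let $e=(e_K,e_Q)$ be a top unit eigenvector of $\Lambda$, so that $\|e_K\|^2=\|e_Q\|^2=\frac12$.

In $\mathbb R^m$, let $P_i$ project onto the span of $Q^\top z_i$. Let $P_i'$ project onto the span of the $T-1$ vectors $K^\top a_j$ of sequence $i$. For a unit vector $w$, let $\Delta=(\Delta_K,\Delta_Q)$ be the minimum-norm solution of

$$\Delta_K^\top x_{i\tau}=(e_K^\top x_{i\tau})P_iw,\qquad\Delta_Q^\top z_i=(e_Q^\top z_i)P_i'w\qquad\text{for all } i,\tau .$$

Then $ew^\top-\Delta\in\ker B(\theta)$. If $w$ is uniform on the sphere, then

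$$\mathbb E\|\Delta\|^2\le\frac\chi{2m}+\frac{\chi(T-1)}{2m}=\frac{\chi T}{2m}=:\epsilon .$$

So for some $w$, the orthogonal projection $\delta$ of $ew^\top$ onto $\ker B(\theta)$ has $\|ew^\top-\delta\|^2\le\epsilon$ and $\|\delta\|^2\ge1-\epsilon$.

The matrix $\varsigma I-\Lambda$ annihilates $e$ and has spectral norm $2\varsigma$. Therefore

$$0\le\mathcal Q(\delta)\le(1-\varsigma)(1-\epsilon)+2\varsigma\epsilon .$$

This gives $1/\varsigma\ge1-3\epsilon$, and (3) finishes the proof. ∎

## D Global Convergence: Proofs of Theorem 4 and Corollary 1

In the proof of Theorem 4, we define $a_j$ and $u_j$ relative to the first token of each sequence. Let $K_i\in\mathbb R^{(T-1)\times m}$ have the rows $a_j^\top K$ of sequence $i$, and put $q_i=Q^\top z_i$. Then $L=\sum_if_i(w_i)$ with $w_i=K_iq_i$, where each $f_i$ has bounded derivatives up to order three.

Let $\varepsilon_i=1-\max_\tau s_{i\tau}$. The derivative of $f_i$ in the logit of token $\tau$ is $\frac1n\ell'\,s_{i\tau}(\gamma_{i\tau}-\gamma_i^\top s_i)$. These derivatives sum to zero, and for almost every dataset the scores are distinct. Hence

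$$\|\nabla f_i\|\asymp\sum_{\tau,\tau'}s_{i\tau}s_{i\tau'}|\gamma_{i\tau}-\gamma_{i\tau'}|\asymp\varepsilon_i,\qquad\|\nabla^2f_i\|=O(\varepsilon_i).$$

Put $R=1+\|\theta\|$, $L_\infty=\lim_t L(\theta(t))$ and $E=L-L_\infty$. We use two estimates:

$$\int_t^{2t}\|\dot\theta\|\le\sqrt{tE(t)},\qquad\|\nabla L\|^2\le CR^2E.\tag{14}$$

The first is the Cauchy–Schwarz inequality, and it implies $R^2\le C(1+t)$. For the second, note that $\|\nabla^2L\|_{\rm op}\le CR^2$. So $\|\nabla L\|$ keeps a fixed fraction of its value for a time $c/R^2$, during which the risk drops by at most $E$.

Let $\mathcal Y$ be the finite set of risk values obtained when each sequence has either uniform or one-hot attention.

### D.1 Proof of Theorem 4 under B.1

**Step 1: Each sequence becomes uniform or one-hot.** For almost every dataset, the $a_j$ are linearly independent, and so are the $z_i$. The linear map $\theta\mapsto(K_i,q_i)_i$ is therefore onto, and

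$$\|\nabla L\|\asymp\sum_i\big(\|\nabla f_i\|\,\|q_i\|+\|K_i^\top\nabla f_i\|\big).$$

Put $\zeta=R\|\nabla L\|$. Then $\varepsilon_i\|w_i\|\le C\zeta$. When $\zeta$ is small, each sequence falls into one of two cases.

- *Nearly uniform:* $\|w_i\|\le1$. Then $\varepsilon_i\ge c$, so $\|w_i\|$, $\|q_i\|$ and $\|K_i^\top\nabla f_i\|$ are all $O(\zeta)$. Hence $f_i(w_i)-f_i(0)=\langle K_i^\top\nabla f_i,q_i\rangle+O(\|w_i\|^2)=O(\zeta^2)$.
- *Nearly one-hot:* $\|w_i\|>1$. Then $\varepsilon_i\le C\zeta$, which forces $\|w_i\|\ge c\log(1/\zeta)$. Hence $\varepsilon_i\le C\zeta/\log(1/\zeta)$.

It follows that $\operatorname{dist}(L,\mathcal Y)\le C\zeta/\log(1/\zeta)$ for small $\zeta$.

Since $\int\zeta^2R^{-2}\,dt<\infty$ and $R^2\le C(1+t)$, we have $\liminf\zeta=0$. So $L_\infty\in\mathcal Y$. On a nonconstant trajectory we thus have $\zeta\ge cE\log(1/E)$ at all late times, and

$$\frac d{dt}\log R\le\frac{-\dot E}\zeta\le C\frac d{dt}\log\log\frac1E .$$

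This gives $R\le\log^C(1/E)$, and hence $-\dot E=\zeta^2/R^2\ge E^2/\log^C(1/E)$. Integrating yields $E\le t^{-1}\log^Ct$. Then (14) gives

$$R\le\log^Ct,\qquad\zeta\le t^{-1/2}\log^Ct .$$

These bounds are trivial for a constant trajectory. By continuity, each sequence eventually stays nearly uniform or saturates on one fixed token $\alpha_i$.

**Step 2: Uniform sequences have probability zero.** Suppose that the set $\mathcal I$ of eventually uniform sequences is nonempty. For every large integer $t_0$, the trajectory then satisfies, at all times $t\ge t_0$,

$$R\le t^{1/20},\quad\|\dot\theta\|\le t^{-1/3},\quad\|q_i\|\le t^{-1/3}\ (i\in\mathcal I),\quad1-s_{i\alpha_i}\le t^{-1/3}\ (i\notin\mathcal I).$$

Fix $\mathcal I$, the tokens $\alpha_i$ and a large $t_0$. Let $\mathcal B$ be the closed set of states at time $t_0$ whose trajectories obey these bounds. It suffices to show that $\mathcal B$ is null.

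Apply (4) to two such trajectories. On the segment between their logits, $\|w_i\|\le Ct^{1/20-1/3}$ for $i\in\mathcal I$, and $\varepsilon_i\le Ct^{-1/3}$ for $i\notin\mathcal I$. Since $\frac3{20}-\frac13=-\frac{11}{60}$, we get $M=-H+O(t^{-11/60})$, where

$$\langle\delta,H\delta\rangle=\sum_{i\in\mathcal I}\Big(2\langle\delta p_i,\delta q_i\rangle+\langle\delta q_i,A_i\,\delta q_i\rangle\Big).$$

Here $\delta K_i$ and $\delta q_i$ are the differences between the two trajectories, and

$$\delta p_i=\delta K_i^\top\nabla f_i(0),\qquad A_i=\bar K_i^\top\nabla^2f_i(0)\bar K_i .$$

The map $\delta\mapsto(\delta p_i,\delta q_i)_{i\in\mathcal I}$ is a fixed surjection, because $\nabla f_i(0)\ne0$. Each block $\begin{pmatrix}0&I\\I&A_i\end{pmatrix}$ has $m$ negative eigenvalues, and its inverse has norm $O(t^{1/10})$. So $H$ has constant rank and some negative eigenvalues, and all its nonzero eigenvalues have modulus at least $ct^{-1/10}$.

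Let $\Pi$ be the negative spectral projector of $H$. It depends continuously on the midpoint, and

$$\|\dot\Pi\|_{\rm op}\le Ct^{1/10}\|\dot H\|_{\rm op}=O(t^{-11/60}).$$

When $V>0$ we have $\|\delta\|^2\le2\|\Pi\delta\|^2$. So for large $t_0$, (5) gives

$$\dot V\ge ct^{-1/10}\|\Pi\delta\|^2-Ct^{-11/60}\|\delta\|^2\ge\tfrac c2\,t^{-1/10}V .$$

A positive $V$ would grow at least like $\exp(ct^{9/10})$, which contradicts $\|\delta\|\le2t^{1/20}$. Hence $V\le0$ for all pairs in $\mathcal B$, and Lemma 4 shows that $\mathcal B$ is null. ∎

### D.2 Proof of Theorem 4 under B.2

For generic queries, any $k$ of the spaces $\{az_i^\top:a\in\mathbb R^d\}$ span a space of dimension $d\min(k,d)\ge k(T-1)$. By (6), the matrices $a_jz_j^\top$ are linearly independent for some choice of the $a_j$, and hence for almost every choice.

Let $\Pi_Z$ project onto the span of the queries, which has dimension $p=\min(n,d)$. With $G=\sum_jg_ja_jz_j^\top=G\Pi_Z$, the flow is $\dot K=GQ$ and $\dot Q=G^\top K$. It conserves $Q^\top\Pi_ZQ-K^\top K$.

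For $m\ge d+p$, this matrix has $p$ positive eigenvalues at almost every initialization. So the $p$-th singular value of $\Pi_ZQ(t)$ stays bounded below, and

$$\|\nabla L\|\ge\|GQ\|\ge c\|G\|\ge c\max_i\varepsilon_i\ge c\operatorname{dist}(L,\mathcal Y).$$

Hence $L_\infty\in\mathcal Y$, and $-\dot E\ge cE^2$ at late times. Thus $E=O(1/t)$. By (14), $R=O(\log t)$ and $\nabla L\to0$. So every $\varepsilon_i$ tends to zero, and by continuity the flow saturates. ∎

### D.3 Proof of Corollary 1

Both Gram matrices have eigenvalues at least $\frac12$. In particular $d\ge nT$, so B.1 holds. By Theorems 4 and 2, the flow escapes along a point $\theta$ that is stable for some $\alpha$, with $W=W^{\rm mm}_\alpha$. It remains to show that $\alpha=\mathrm{opt}$. We now define $a_j$ and $u_j$ relative to $\alpha$ again.

Let $x^*_{i\tau}$ and $z_i^*$ be the dual bases of the tokens and of the queries. The matrix $\sum_ix^*_{i\alpha_i}z_i^{*\top}$ is feasible and has nuclear norm at most $2n$. By (2), $\sum_j\lambda_j=\|Q\|^2\le2n$, and so $\|q_i\|^2\le4n$.

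Since $W=GQQ^\top$,

$$u_j=\sum_k\lambda_k\langle a_j,a_k\rangle\langle Q^\top z_j,Q^\top z_k\rangle .$$

Up to an error below $1/(16n^2T)$, the product $\langle a_j,a_k\rangle$ equals $2$ if $j=k$, equals $1$ for distinct indices of one sequence, and equals $0$ otherwise. Let $S_i$ be the sum of the multipliers of sequence $i$. For every index $j$ of that sequence,

$$\big|u_j-\|q_i\|^2(S_i+\lambda_j)\big|<\frac1{2T}.$$

Since $u_j\ge1$, we have $S_i>0$. The largest multiplier of the sequence is at least $S_i/(T-1)$, and its constraint is active. Therefore

$$\|q_i\|^2S_i\le\Big(1-\frac1T\Big)\Big(1+\frac1{2T}\Big)<1-\frac1{2T}.$$

If some $\lambda_j$ were zero, we would get $u_j<1$, contradicting feasibility. So every index is a support index. Stability then gives $\beta_j>0$ for all $j$, which means that $\alpha=\mathrm{opt}$. The statement for GD follows from Theorem 1(c). ∎
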